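\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Square-Root Dynamic Regret under Relative Smoothness via Radially Averaged Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relative smoothness lets offline mirror descent minimize convex functions that are neither Lipschitz continuous nor uniformly smooth. Its known online guarantees also require the costs to vary slowly or to be self-concordant. We show that neither condition is needed. If the costs are smooth relative to a strongly convex function $r$, and their gradients are bounded at a single point, then one gradient per round gives static regret $O(\sqrt{\Psi T})$ in any dimension. Here $\Psi$ is the range of a new regularization function, the radial average of $r$. It is finite even for barriers. We prove that the dependence on $\Psi$ is optimal, and that a bounded Bregman diameter of $r$ does not prevent linear regret. Under a growth condition met by every self-concordant barrier, the dynamic regret is $O(\sqrt{T(1+C_T\log T)})$ for path length $C_T$, with no variation term. We then determine the long-horizon minimax dynamic regret of two log-determinant problems of rank $m\le d/2$. Up to a factor $\sqrt{\log T}$ in the second term, it is of order $md\log T+\sqrt{mdTC_T}$ for D-optimal design with $d$ experiments, and $md^2\log T+\sqrt{mdTC_T}$ for covariance optimization with $d$ transmit antennas.
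\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} online convex optimization, a decision maker selects a point $x_t$ of a convex set $\X$ in each round $t=1,\ldots,T$, and only then learns the convex cost $f_t$. Its \emph{dynamic regret} against comparators $u_1,\ldots,u_T\in\X$ is
\begin{equation*}
\Reg_T^{\mathrm d}=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big).
\end{equation*}
The \emph{static regret} $\Reg_T^{\mathrm s}$ is the case of a constant comparator. Two common regularity measures are the path length and the functional variation,
\begin{equation*}
C_T=\sum_{t<T}\|u_{t+1}-u_t\|,\quad
V_T=\sum_{t<T}\sup_{\X}|f_{t+1}-f_t|.
\end{equation*}
For Lipschitz costs, the optimal dynamic regret has order $\sqrt{T(1+C_T)}$ \cite{zinkevich,ader}. Square-root static regret is also known for nonnegative uniformly smooth costs \cite{srebro}, linearly growing gradients \cite{jacobsen}, and relatively Lipschitz costs \cite{zhou}. Each of these conditions controls the size of the gradient at every point.

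In D-optimal design and Poisson inverse problems, the gradients blow up at the boundary. Offline, such costs are handled by \emph{relative smoothness}, which only compares their curvature with that of a reference function $r$ \cite{bbt,lfn}. Eshraghi and Liang \cite{el} brought this notion online and proved a bound of $O(1+C_T+V_T)$ for mirror descent regularized by $r$. As noted in \cite{tsai}, their result has two limitations. The term $V_T$ can be linear in $T$. Moreover, the Bregman divergence of $r$ must be Lipschitz, which excludes the Burg entropy used in both motivating problems.

Other results rely on additional structure. Tsai, Cheng, and Li \cite{tsai} obtain square-root static regret when each cost is itself a self-concordant barrier. Stochastic analyses impose noise conditions that involve the iterates \cite{hanzely,dragomir}. For portfolio selection with $d$ assets, Zhang \emph{et al.}\ \cite{udp} show that the minimax dynamic regret is $d+\sqrt{dTC_T}$, up to logarithms, for $C_T\le T/d$. For D-optimal design with $m$ parameters, \cite{designs} gives static regret $O(md\log T)$ and improves it when $d-m$ is small. To our knowledge, it has remained open whether relative smoothness itself yields square-root regret.

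We answer this question affirmatively. Linear costs are smooth relative to every $r$, so some assumption on the linear part of the costs is unavoidable. First, we show that a gradient bound at \emph{one point} is enough, provided that $r$ is averaged along the segments issuing from that point (Theorem~\ref{thm:main}). The key is an inequality for Bregman divergences that requires no symmetry, triangle scaling, or self-concordance (Lemma~\ref{lem:key}). Second, we show that the range of this average must appear in the regret of every algorithm (Theorem~\ref{thm:psi}). Third, we sharpen the bound for logarithmic barriers (Theorem~\ref{thm:cone}) and prove nearly matching lower bounds for D-optimal design and multi-antenna transmission (Theorem~\ref{thm:lower}). For D-optimal design with $m=o(d)$, we also identify the leading coefficient $md/2$ of the minimax static regret.

\section{Dynamic Regret of Online Mirror Descent}

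Let $\Omega$ be an open convex set in a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $\X\subseteq\overline\Omega$ be compact and convex, with more than one point. The costs are convex on $\overline\Omega$, differentiable on $\Omega$, and may equal $+\infty$ on its boundary. It suffices to consider comparators of finite cost. The reference function $r$ is convex and differentiable on $\Omega$. We write
\begin{equation*}
D_h(y,x)=h(y)-h(x)-\ip{\nabla h(x)}{y-x}.
\end{equation*}
Online mirror descent on a set $\Z$, with regularization function $h$ and step size $\alpha$, is the update
\begin{equation}\label{eq:omd}
z_{t+1}=\argmin_{z\in\Z}\Big\{\ip{\nabla f_t(z_t)}{z}+\frac1\alpha D_h(z,z_t)\Big\}.
\end{equation}
Our decision $x_t$ will be a slightly displaced copy of $z_t$. Thus the one gradient used in round $t$ is taken near the decision, which is allowed because $f_t$ is revealed.

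\subsection{Relatively Smooth Cost Functions}

\textit{Definition 1:} A function $f$ is $\beta$-smooth relative to $r$ on a set if $D_f(y,x)\le\beta D_r(y,x)$ for all $x,y$ in that set.

\textit{Assumption 1.} Every $f_t$ is $\beta$-smooth relative to $r$ on $\X\cap\Omega$.

\textit{Assumption 2.} For a known $c\in\X\cap\Omega$ and $G>0$, every cost satisfies $\|\nabla f_t(c)\|_*\le G$. The function $r$ is $1$-strongly convex on $\X\cap\Omega$, and $\nabla r$ is Lipschitz in some neighborhood of $c$.

Adding a strongly convex function to $r$ preserves Assumption~1. The local Lipschitz condition serves only to make the integrals below converge at zero. Put $M=\max_{x\in\X}\|x-c\|$ and $x^\tau=c+\tau(x-c)$. Note that $x^\tau\in\X\cap\Omega$ for $x\in\X$ and $0\le\tau<1$.

\textit{Definition 2:} The \emph{radial average} of $r$ about $c$ is
\begin{equation*}
\psi(x)=\int_0^1D_r(x^\tau,c)\,\frac{d\tau}{\tau^2},
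\end{equation*}
and its range is $\Psi=\sup_{\X}\psi$.

Differentiating under the integral gives, for $x,y\in\X\cap\Omega$,
\begin{align}
\nabla\psi(x)&=\int_0^1\big(\nabla r(x^\tau)-\nabla r(c)\big)\frac{d\tau}{\tau},\label{eq:grad}\\
D_\psi(y,x)&=\int_0^1D_r(y^\tau,x^\tau)\frac{d\tau}{\tau^2}\ \ge\ \frac12\|y-x\|^2.\label{eq:div}
\end{align}
If $r$ is twice continuously differentiable, then $\nabla^2\psi(x)$ is the mean of $\nabla^2r$ on the segment $[c,x]$. For the Burg entropy $r(x)=-\sum_i\log x_i$ on the simplex in $\mathbb R^d$, with $c$ uniform, $\psi$ is $d$ times the Kullback--Leibler divergence $\mathrm{KL}(x\|c)$. Hence $\Psi=d\log d$, although $r$ is unbounded.

Given $\eta\in(0,1)$, let $\sigma=1-\eta$ and $B=\beta+G/M$. The algorithm runs \eqref{eq:omd} from $z_1=c$ with
\begin{equation}\label{eq:alg}
\begin{aligned}
\Z&=\{x^\sigma:x\in\X\},& \alpha&=\eta/B,\\
h(z)&=\eta\,r(z)+\psi(z^\sigma),\quad& x_t&=z_t^\sigma.
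\end{aligned}
\end{equation}
Shrinking toward a center is a familiar device in portfolio selection \cite{helmbold}, and sums of an entropy and a small logarithmic barrier are used in bandit problems \cite{bubeck}. The radial average provides such a regularization function for a general $r$. To measure the price of a moving comparator, define
\begin{align*}
\omega(\tau)&=\sup_{x\in\X}\|\nabla r(x^\tau)-\nabla r(c)\|_*,\\
\gamma_\eta&=2\eta\,\omega(1-\eta)+2\int_0^{1-\eta}\omega(\tau)\frac{d\tau}{\tau}.
\end{align*}

\begin{theorem}\label{thm:main}
Under Assumptions 1 and 2, algorithm \eqref{eq:alg} satisfies, for every comparator sequence,
\begin{equation*}
\Reg_T^{\mathrm d}\le\frac B\eta\big(\psi(u_1)+\gamma_\eta C_T\big)+\frac52\,\eta GMT.
\end{equation*}
\end{theorem}

\begin{corollary}\label{cor:rates}
Let $\bar G=\sqrt{G(G+\beta M)}$. Under Assumptions 1 and 2, suitable choices of $\eta\in(0,1]$ give the following bounds, where $\eta=1$ means always playing $c$.
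\begin{enumerate}
\item[(a)] $\Reg_T^{\mathrm s}\le\frac72\bar G\sqrt{\Psi T}$.
\item[(b)] If $\omega(\tau)\le A\tau/(1-\tau)$ on $[0,1)$, then $\Psi\le AM$. Given a budget $C$, all comparators with $C_T\le C$ satisfy
\[
\Reg_T^{\mathrm d}\le\tfrac72\bar G\sqrt{AT\big(M+2C\log(eT)\big)}.
\]
\item[(c)] Let the costs be i.i.d., with a mean $\bar f$ that is finite at $c$. Weaken the gradient bound to $\E\|\nabla f_t(c)\|_*^2\le G^2$. Then the average $\bar x$ of the decisions satisfies
\[
\E\bar f(\bar x)-\inf_{\X}\bar f\le\tfrac72\bar G\sqrt{\Psi/T}.
\]
\end{enumerate}
\end{corollary}

Both results are proved in App.~\ref{app:main}.

\textit{Remark 1.} The Lipschitz condition in \cite{el} keeps the slopes of $r$ bounded on $\X$, whereas (b) lets them blow up. Suppose that $r$ is a $\vartheta$-self-concordant barrier for $\Omega$, and that $\Omega$ contains a ball of radius $\varrho$ about $c$. Then $\ip{\nabla r(x)}{y-x}\le\vartheta$ on $\Omega$ \cite{nesterov}, and $\Omega$ contains the ball of radius $(1-\tau)\varrho$ about $x^\tau$. Hence $\|\nabla r(x^\tau)\|_*\le\vartheta/((1-\tau)\varrho)$, and (b) applies with a finite $A$. The same argument covers every bounded $r$ in Assumption~2 when $c$ is interior to $\X$. The dependence on $T$ and $C$ is optimal up to $\sqrt{\log T}$, already for linear costs \cite{ader}.

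\textit{Remark 2.} The unmodified method of \cite{el} can have linear regret here. Take the Burg entropy on $\{(s,1-s)\}$, any fixed step size $\alpha$, the initial point $s=1/2$, and $T$ divisible by $4$. Present $-\log(1+s)$ for $T/2$ rounds and then $-\log(2-s)$. Each step changes the derivative of $r$ in $s$ by an amount between $\alpha/2$ and $\alpha$ in magnitude. So $s\ge1/2$ for $T/4$ rounds after the change. The dynamic regret is at least $\frac T4\log\frac43$, although $C_T=2$ in the $\ell_1$ norm and $V_T=\log2$.

Offline rates depend on $r$ through the diameter $R=\sup_{x,y\in\X}D_r(x,y)$. The next theorem shows that online, $\Psi$ cannot be replaced by any function of $R$.

\begin{theorem}\label{thm:psi}
Let $k$ divide $T$. There are $\X$, $c$, and $r$ in a Euclidean space, with $M=\sqrt2$, $R\le3$, and $\Psi\le k+2+\log T$, such that every randomized algorithm has
\[
\E\,\Reg_T^{\mathrm s}\ge\tfrac14\sqrt{kT}-\tfrac12
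\]
on some costs satisfying Assumptions 1 and 2 with $\beta=1$ and $G=1/2$.
\end{theorem}

See App.~\ref{app:psi} for the proof. For $k\ge\log T$, this matches Corollary~\ref{cor:rates}(a) up to an absolute constant. For $k=T$, the regret is linear.

\subsection{Relatively Smooth and Exp-Concave Cost Functions}

For logarithmic barriers, we obtain sharper bounds by moving the center $c$ to infinity. Let $d\ge2$, and let $\V$ be the space of real diagonal $d\times d$ matrices or of complex Hermitian $d\times d$ matrices. Its real dimension is $p=d$ or $p=d^2$, respectively. Take $\Omega=\{x\in\V:x\succ0\}$ and
\[
\X=\{x\in\V:x\succeq0,\ \tr x=1\},\quad r(x)=-\log\det x,
\]
and measure $C_T$ in the trace norm. In the diagonal case, these are the simplex, the Burg entropy, and the $\ell_1$ norm.

\textit{Assumption 3.} For some $0<\beta\le\nu$, every $f_t$ is $\beta$-smooth relative to $r$ on $\Omega$, and $\exp(-f_t/\nu)$ is concave on $\overline\Omega$.

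Averaging $r$ along the rays $x+sI$ produces $\psi_\infty(x)=\tr(x\log x)$. Given $0<\delta\le1/(4d)$ and $u_0\in\X$, write $\tilde u=(1-2d\delta)u+\delta I$. Run \eqref{eq:omd} from $z_1=\tilde u_0$ with
\begin{equation}\label{eq:alg2}
\begin{aligned}
\Z&=\{\tilde u:u\in\X\},&\alpha&=\delta/\beta,\\
h(z)&=\delta r(z)+\psi_\infty(z+\delta I),\ &x_t&=z_t+\delta I.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:cone}
Under Assumption 3, algorithm \eqref{eq:alg2} satisfies
\begin{equation}\label{eq:cone1}
\Reg_T^{\mathrm d}\le\frac\beta\delta\log\Big(\frac e{2\delta}\Big)\big(\|u_1-u_0\|+C_T\big)+3\nu d\delta T.
\end{equation}
Let $T\ge2$ and $L=\log(6dT)$. An exponentially weighted average of copies of \eqref{eq:alg2} satisfies, for all comparator sequences simultaneously,
\begin{equation}\label{eq:cone2}
\Reg_T^{\mathrm d}\le4\nu pL+5\sqrt{\beta\nu dTC_TL}.
\end{equation}
\end{theorem}

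The proof is in App.~\ref{app:cone}.

\textit{Remark 3.} On the simplex, exp-concavity alone reduces the problem to portfolio selection at the price of a factor $\nu$ (see the end of App.~\ref{app:lower}). With \cite{udp}, this gives a path term of about $\nu\sqrt{dTC_T}$. Relative smoothness improves it by $\sqrt{\nu/\beta}$. In the Hermitian case, our path term involves only $d$, although the dimension is $d^2$.

\textit{Remark 4.} Bound \eqref{eq:cone2} uses a number of copies exponential in $p$. Its proof also shows that $O(\log T)$ copies, all started at $u_0=I/d$, give $O(\sqrt{\beta\nu dT(1+C_T)L}+\nu L)$ without knowledge of $C_T$.

\section{Applications and Lower Bounds}

We treat analytically the two problems simulated in \cite{el}, together with a matrix problem from wireless communication.

In \emph{D-optimal design}, $x$ is diagonal and $f_t(x)=-\log\det(H_txH_t^*)$, with $H_t\in\mathbb R^{m\times d}$ of rank $m$. In \emph{MIMO covariance optimization} \cite{mimo}, $x$ is Hermitian and $f_t(x)=-\log\det(I+H_txH_t^*)$, with an arbitrary channel $H_t\in\mathbb C^{m\times d}$. Both costs have the form $-\log\det(N+HxH^*)$ with $N\succeq0$. The second derivative in direction $v$ is $\tr(wvwv)$, where
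\[
0\preceq w=H^*(N+HxH^*)^{-1}H\preceq x^{-1}.
\]
It is therefore at most $\tr(x^{-1}vx^{-1}v)$, the second derivative of $r$. Since $\det^{1/m}$ is concave on positive semidefinite $m\times m$ matrices, Assumption~3 holds with $\beta=1$ and $\nu=m$.

In the \emph{Poisson inverse problem}, let the columns of the nonnegative system matrix $A_t$ sum to one, and let $b_t\ge0$ be the counts. On the simplex, the cost is $-\sum_jb_{t,j}\log(A_tx)_j$ up to a constant. Jensen's inequality, applied to each row in the Hessian, and the concavity of geometric means give Assumption~3 with
\[
\beta=\max_{t,i}\sum_{j:(A_t)_{ji}>0}b_{t,j},\qquad\nu=\max_t\sum_jb_{t,j}.
\]
Thus $\beta\ll\nu$ when each pixel contributes to a small share of the counts.

For the first two problems, let $\mathcal R_T(C)$ be the infimum over randomized algorithms of the worst expected dynamic regret subject to $C_T\le C$.

\begin{theorem}\label{thm:lower}
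Let $1\le m\le d/2$. For D-optimal design ($p=d$) and MIMO covariance optimization ($p=d^2$),
\begin{gather}
\mathcal R_T(C)\ge\tfrac1{12}\min\{mT,\sqrt{mdTC}\}-\tfrac13,\label{eq:low1}\\
\liminf_{T\to\infty}\ \mathcal R_T(0)/\log T\ge mp/64.\label{eq:low2}
\end{gather}
For D-optimal design, all limit points of $\mathcal R_T(0)/\log T$ lie between $m(d-2m+1)/2$ and $m(d-1)/2$.
\end{theorem}

The proof is in App.~\ref{app:lower}.

\textit{Remark 5.} Let $T$ be large in terms of $m$ and $d$, and let $C\le mT/d$. Theorems~\ref{thm:cone} and~\ref{thm:lower} place $\mathcal R_T(C)$ between absolute multiples of
\[
mp\log T+\sqrt{mdTC}\ \text{ and }\ mp\log T+\sqrt{mdTC\log T}.
\]
Relative smoothness therefore reduces the cost of tracking, but it does not remove the factor $m$ from the logarithmic term. The costs used for \eqref{eq:low1} are also Poisson costs with $A_t=I$. Scaling their counts shows that the path term in \eqref{eq:cone2} is tight, up to $\sqrt L$, for the Poisson problem with $\nu=m\beta$ in the same range.

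\section{Conclusion}

Relative smoothness and a gradient bound at one point suffice for square-root static and dynamic regret, once the reference function is replaced by its radial average. The range of this average, unlike the Bregman diameter, governs the worst-case regret. For log-determinant costs, the resulting bounds are nearly minimax in the horizon, path length, rank, and dimension. We have not removed the factor $\sqrt{\log T}$ from the path term, and \eqref{eq:low2} is asymptotic in $T$. We also leave open whether Theorem~\ref{thm:main} can be attained using only the gradient at the decision itself.

\section*{APPENDIX}

\subsection{Helper Lemmas}

The first lemma is the usual one-step-ahead analysis \cite{bbt,lfn,el}, with its slack term retained.

\begin{lemma}\label{lem:ahead}
Let $\Z\subset\Omega$ be compact and convex, and let the costs be $B$-smooth relative to $r$ on $\Z$. Let $h=\alpha Br+\phi$, with $\phi$ convex and differentiable. Suppose that $\|\nabla h(z)-\nabla h(z')\|_*\le\gamma$ on $\Z$. Then \eqref{eq:omd} satisfies, for all $v_1,\ldots,v_T\in\Z$,
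\begin{multline*}
\sum_{t=1}^T\Big(f_t(z_{t+1})+\frac1\alpha D_\phi(z_{t+1},z_t)-f_t(v_t)\Big)\\
\le\frac1\alpha\Big(D_h(v_1,z_1)+\gamma\sum_{t<T}\|v_{t+1}-v_t\|\Big).
\end{multline*}
\end{lemma}

\textit{Proof.} Convexity and relative smoothness give
\[
f_t(z_{t+1})-f_t(v_t)\le\ip{\nabla f_t(z_t)}{z_{t+1}-v_t}+BD_r(z_{t+1},z_t).
\]
By the optimality condition of \eqref{eq:omd}, the inner product is at most
\[
\alpha^{-1}\big(D_h(v_t,z_t)-D_h(v_t,z_{t+1})-D_h(z_{t+1},z_t)\big).
\]
Substitute $D_h=\alpha BD_r+D_\phi$ in the last term and sum over $t$. The remaining terms telescope, because $D_h\ge0$ and
\begin{align}
D_h(v',z)-D_h(v,z)&\le\ip{\nabla h(v')-\nabla h(z)}{v'-v}\nonumber\\
&\le\gamma\|v'-v\|.\label{eq:lip}
\end{align}
\hfill$\square$

Lemma~\ref{lem:ahead} charges the cost at $z_{t+1}$, which is not available in time. The resulting gap is bounded through $V_T$ in \cite{el} and through self-concordance in \cite{tsai}. The next two lemmas let the slack term pay for it.

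\begin{lemma}\label{lem:key}
Let $f$ be convex and $\beta$-smooth relative to $r$ on $\X\cap\Omega$. For $x,z\in\X\cap\Omega$, $\eta\in(0,1)$, and $\sigma=1-\eta$,
\[
D_f(x,c)\le D_f(z,c)+\frac\beta\eta D_\psi(z^\sigma,x).
\]
\end{lemma}

\textit{Proof.} Translate so that $c=0$, and let $g=D_f(\cdot,0)$. Then $g$ is convex, $D_g=D_f$, $g(0)=0$, and $\nabla g(0)=0$. In particular, $g$ is nonnegative and nondecreasing along rays from the origin. For $\tau\in(0,1]$,
\begin{align*}
\beta D_r(\tau\sigma z,\tau x)&\ge D_g(\tau\sigma z,\tau x)-\sigma D_g(\tau z,\tau x)\\
&=g(\tau\sigma z)-\sigma g(\tau z)+\eta\tau^2\frac{d}{d\tau}\frac{g(\tau x)}{\tau}.
\end{align*}
Divide by $\tau^2$ and integrate over $[\epsilon,1]$. By \eqref{eq:div}, the left side contributes at most $\beta D_\psi(\sigma z,x)$. After a change of variable, the first two terms on the right contribute
\[
\sigma\int_{\sigma\epsilon}^{\epsilon}\frac{g(\tau z)}{\tau^2}d\tau-\sigma\int_\sigma^1\frac{g(\tau z)}{\tau^2}d\tau\ge-\eta g(z),
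\]
since $\sigma\int_\sigma^1\tau^{-2}d\tau=\eta$. The last term contributes $\eta(g(x)-g(\epsilon x)/\epsilon)$, which tends to $\eta g(x)$ as $\epsilon\to0$. \hfill$\square$

\begin{lemma}\label{lem:ray}
Let $f$ satisfy Assumption 3.
\begin{enumerate}
\item[(a)] If $y\succeq\theta x\succeq0$ and $0<\theta\le1$, then $f(y)\le f(x)+\nu\log(1/\theta)$.
\item[(b)] If $x,z\succ0$ and $\delta>0$, then
\[
f(x)\le f(z)+\frac\beta\delta D_{\psi_\infty}(z+\delta I,x).
\]
\end{enumerate}
\end{lemma}

\textit{Proof.} For $0<\theta'<\theta$, write $y=\theta'x+(1-\theta')w$ with $w\succeq0$. Concavity and nonnegativity give $e^{-f(y)/\nu}\ge\theta'e^{-f(x)/\nu}$. Letting $\theta'\to\theta$ proves (a).

For (b), put $y=z+\delta I$ and $F(x)=\int_0^Sf(x+sI)\,ds$. Direct differentiation gives
\[
\tfrac{d}{ds}D_{\psi_\infty}(y+sI,x+sI)=-D_r(y+sI,x+sI).
\]
As $D_{\psi_\infty}\ge0$, it follows that $D_F(y,x)\le\beta D_{\psi_\infty}(y,x)$. Since $F$ is convex,
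\begin{align*}
D_F(y,x)&\ge D_F(y,x)-D_F(z,x)\\
&=F(z+\delta I)-F(z)-\delta\ip{\nabla F(x)}{I}\\
&=\int_0^\delta\big(f(x)-f(z+sI)\big)ds\\
&\quad+\int_0^\delta\big(f(z+(S+s)I)-f(x+SI)\big)ds.
\end{align*}
By (a), the first integral is at least $\delta(f(x)-f(z))$. Also $x+SI\succeq\theta_S(y+SI)$ for some $\theta_S\le1$ with $\theta_S\to1$. By (a) again, the second integral is at least $\delta\nu\log\theta_S$. Let $S\to\infty$. \hfill$\square$

The last two lemmas serve the lower bounds. The first uses the stochastic view of regret developed in \cite{abernethy}.

\begin{lemma}\label{lem:urn}
Let $F_1,\ldots,F_n$ be convex and bounded below on a compact convex set $\mathcal Y$, and smooth near a relative interior point. Let $g_k$ and $Q_k$ be their gradients and Hessians there, along the affine hull. Suppose that a positive probability vector $\pi$ satisfies $\sum_k\pi_kg_k=0$ and $Q=\sum_k\pi_kQ_k\succ0$. Then the minimax static regret for these costs is at least $(\kappa/2-o(1))\log T$, where $\kappa=\sum_k\pi_k\ip{g_k}{Q^{-1}g_k}$.
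\end{lemma}

\textit{Proof.} The function $\varphi(q)=\inf_{\mathcal Y}\sum_kq_kF_k$ is finite and concave on positive probability vectors. By the implicit function theorem, it is smooth near $\pi$, and its second derivative at $\pi$ in direction $e_k-\pi$ is $-\ip{g_k}{Q^{-1}g_k}$.

Let $n_t=n_0+t$ and $q_0=\pi$. In round $t$, draw $k_t\sim q_{t-1}$, present $F_{k_t}$, and set $n_tq_t=n_{t-1}q_{t-1}+e_{k_t}$. Any algorithm pays at least $\E\varphi(q_{t-1})$ in expectation. Moreover,
\[
\inf_{\mathcal Y}\sum_tF_{k_t}\le n_T\varphi(q_T)-n_0\varphi(q_0).
\]
So the expected regret is at least $\sum_tn_t\E[\varphi(q_{t-1})-\varphi(q_t)]$.

The sequence $q_t$ is a martingale, and $\E\|q_t-\pi\|_2^2\le\sum_{s\ge1}2/n_s^2\le2/n_0$. Conditionally on $q_{t-1}$, each summand is nonnegative by Jensen's inequality. Fix $\epsilon>0$. By Taylor's theorem, the conditional summand is at least $(\kappa-\epsilon)/(2n_t)$ whenever $q_{t-1}$ lies in a small fixed neighborhood of $\pi$ and $n_0$ is large. For large $n_0$, this event has probability at least $1-\epsilon$ for every $t$. Sum over $t$, let $T\to\infty$, and then let $\epsilon\to0$. \hfill$\square$

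Call a list of positive integers $m_1,\ldots,m_p\le m$ \emph{separable} in a $p$-dimensional space of Hermitian matrices if the following holds. For every $\epsilon>0$, there are elements $v_j$ of the space and matrices $\Phi_k$ with $m$ rows such that
\begin{equation}\label{eq:sep}
\|\Phi_kv_j\Phi_k^*-\mathbf 1_{j=k}P_k\|_F\le\epsilon\quad(1\le j,k\le p),
\end{equation}
where $P_k$ is an orthogonal projection of rank $m_k$. Define
\[
s(n)=\sum_{k=1}^n\min\{m,\lceil k/2\rceil\}.
\]

\begin{lemma}\label{lem:sep}
The diagonal $n\times n$ matrices have a separable list with sum $s(n)$ and real $\Phi_k$. The Hermitian $d\times d$ matrices have one with sum $\sum_bs(n_b)$, for at most $4d$ integers $0\le n_b\le d$ that sum to $d^2$.
\end{lemma}

\textit{Proof.} We use quadratic weights, as in Strassen's tensor degenerations \cite{strassen}. Index rows and columns from zero, and put $\Lambda_l=\diag(\lambda^{2li-l^2/2})_i$. If $S$ is supported on the antidiagonal whose two indices sum to $j$, then
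\begin{equation}\label{eq:scale}
\Lambda_l(\lambda^{-j^2}S)\Lambda_l=\lambda^{-(l-j)^2}S.
\end{equation}

\emph{Diagonal case.} For $0\le j<n$, let $J_j$ be the $n\times n$ matrix with ones on antidiagonal $j$ and zeros elsewhere. Let $w_j\in\mathbb R^n$ solve the Vandermonde system
\[
\sum_{k=1}^nw_{j,k}k^i=\mathbf 1_{i=j}\qquad(0\le i<n).
\]
Let $U_{ik}=(\xi k)^i$. The $(i,i')$ entry of $U\diag(\xi^{-j}w_j)U^*$ is $\xi^{i+i'-j}\sum_kw_{j,k}k^{i+i'}$, so this matrix tends to $J_j$ as $\xi\to0$.

The eigenvalue $1$ of $J_l$ has multiplicity $\lceil(l+1)/2\rceil$. Let the rows of $E_l$ be $\min\{m,\lceil(l+1)/2\rceil\}$ real orthonormal eigenvectors for it, padded with zeros to $m$ rows. Set
\[
\Phi_l=E_l\Lambda_lU,\qquad v_j=\lambda^{-j^2}\xi^{-j}\diag(w_j).
\]
By \eqref{eq:scale}, $\Phi_lv_j\Phi_l^*\to\lambda^{-(l-j)^2}E_lJ_jE_l^*$ as $\xi\to0$. Choosing $\lambda$ large and then $\xi$ small gives \eqref{eq:sep}.

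\emph{Hermitian case.} A block $b=(l,\zeta)$ is given by $0\le l\le2d-2$ and $\zeta\in\{1,\sqrt{-1}\}$. For each pair $i<i'$ with $i+i'=l$, it has the matrix $\zeta e_ie_{i'}^*+\bar\zeta e_{i'}e_i^*$ and the row vector $(e_i^*+\zeta e_{i'}^*)/\sqrt2$. If $\zeta=1$ and $l=2i$, it also has the matrix $e_ie_i^*$ and the row vector $e_i^*$. Let $n_b$ be its number of matrices, so that $\sum_bn_b=d^2$.

Let $S_b(w)$ be the combination of these matrices with coefficients $w\in\mathbb R^{n_b}$, and let $E_b$ stack the row vectors. Distinct pairs on one antidiagonal share no index. Hence, for blocks $b,b'$ with the same $l$,
\[
E_bS_{b'}(w)E_b^*=\mathbf 1_{b=b'}\diag(w).
\]
For each nonempty block, take a diagonal family $(\Phi_k,\diag(w_k))$ of size $n_b$, and replace it by
\[
\big(\Phi_kE_b\Lambda_l,\ \lambda^{-l^2}S_b(w_k)\big).
\]
Condition \eqref{eq:sep} then holds within each antidiagonal. By \eqref{eq:scale}, it holds across different antidiagonals once $\lambda$ is large. \hfill$\square$

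\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}}\label{app:main}

Translate so that $c=0$, and let $\ell_t=\nabla f_t(0)$. We have $f_t(x)=f_t(0)+\ip{\ell_t}{x}+D_{f_t}(x,0)$ and $x_{t+1}=\sigma z_{t+1}$. Lemma~\ref{lem:key} therefore gives
\begin{multline*}
f_t(x_t)-f_t(z_{t+1})\le\frac\beta\eta D_\psi(x_{t+1},x_t)\\
+\ip{\ell_t}{x_t-x_{t+1}}-\eta\ip{\ell_t}{z_{t+1}}.
\end{multline*}
By Young's inequality and \eqref{eq:div},
\[
\ip{\ell_t}{x_t-x_{t+1}}\le\frac G{\eta M}D_\psi(x_{t+1},x_t)+\frac{\eta M}{2G}\|\ell_t\|_*^2.
\]
Let $\phi(z)=\psi(\sigma z)$, so that $D_\phi(z_{t+1},z_t)=D_\psi(x_{t+1},x_t)$. We obtain
\begin{multline}\label{eq:gap}
f_t(x_t)\le f_t(z_{t+1})+\frac B\eta D_\phi(z_{t+1},z_t)\\
+\eta M\Big(\frac{\|\ell_t\|_*^2}{2G}+\|\ell_t\|_*\Big).
\end{multline}

We now apply Lemma~\ref{lem:ahead} with $v_t=\sigma u_t$. By convexity,
\begin{equation}\label{eq:comp}
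f_t(v_t)-f_t(u_t)\le\eta\big(f_t(0)-f_t(u_t)\big)\le\eta M\|\ell_t\|_*.
\end{equation}
For $z\in\Z$, \eqref{eq:grad} gives
\[
\|\nabla h(z)-\nabla h(0)\|_*\le\eta\omega(\sigma)+\int_0^{\sigma^2}\omega(\tau)\frac{d\tau}\tau,
\]
so we may take $\gamma=\gamma_\eta$. The function $q(\tau)=D_r(\tau u_1,0)$ is nonnegative and nondecreasing, so $\eta q(\sigma)\le\int_\sigma^1q(\tau)\tau^{-2}d\tau$. Therefore
\[
D_h(v_1,0)=\eta q(\sigma)+\sigma^2\int_0^{\sigma^2}\frac{q(\tau)}{\tau^2}d\tau\le\psi(u_1).
\]
Combining Lemma~\ref{lem:ahead} with \eqref{eq:gap} and \eqref{eq:comp} yields
\begin{multline}\label{eq:path}
\Reg_T^{\mathrm d}\le\frac B\eta\big(\psi(u_1)+\gamma_\eta C_T\big)\\
+\eta M\sum_{t=1}^T\Big(\frac{\|\ell_t\|_*^2}{2G}+2\|\ell_t\|_*\Big).
\end{multline}
We have not yet used $\|\ell_t\|_*\le G$. Substituting it proves Theorem~\ref{thm:main}.

For the corollary, take $\eta=\min\{1,\sqrt{B\Gamma/(GMT)}\}$, with $\Gamma$ specified below. If $\eta=1$, playing $c$ has regret at most $GMT\le\bar G\sqrt{\Gamma T}$. Otherwise the theorem gives $\frac72\bar G\sqrt{\Gamma T}$, provided that $\psi(u_1)+\gamma_\eta C_T\le\Gamma$. Part (a) follows with $\Gamma=\Psi$.

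In (b), $q(\tau)\le M\int_0^\tau\omega(s)\,ds$, and exchanging the integrals gives
\[
\Psi\le M\int_0^1\omega(s)\frac{1-s}s\,ds\le AM.
\]
Also $\gamma_\eta\le2A\log(e/\eta)$. Take $\Gamma=A(M+2C\log(eT))$. Strong convexity gives $\omega(\tau)\ge\tau M$, hence $A\ge M$ and $\eta\ge T^{-1/2}$. So this $\Gamma$ is admissible.

For (c), take $\Gamma=\Psi$ and a fixed comparator, and take expectations in \eqref{eq:path}. Since $x_t$ is independent of $f_t$, we have $\E f_t(x_t)=\E\bar f(x_t)$. Jensen's inequality finishes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:psi}}\label{app:psi}

Let $n=2^k$, $\epsilon=1/(nT)$, and $\rho(s)=\sqrt{s^2+\epsilon^2}-\epsilon$. For $s\ge0$, we have $s-\epsilon\le\rho(s)\le\min\{s,s^2/\epsilon\}$ and $0\le\rho'(s)\le1$. In $\Omega=\mathbb R^{n+1}$, let $\X$ be the convex hull of $c=0$ and the points $e_0+e_i$, $1\le i\le n$. Take
\[
r(x)=\tfrac12\|x\|_2^2+\sum_{i=1}^n\rho(x_i).
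\]
Then $M=\sqrt2$, and on $\X$,
\begin{align*}
D_r(x,y)&\le\tfrac12\|x-y\|_2^2+\sum_{i=1}^n|x_i-y_i|\le3,\\
\psi(x)&\le1+\int_0^1\min\{1/\tau,1/\epsilon\}\,d\tau=2+\log(nT).
\end{align*}

Split the rounds into $k$ equal blocks, and let $b(t)$ be the block of round $t$. Enumerate $\{\pm1\}^k$ as $a_1,\ldots,a_n$. With independent uniform signs $y_t$, present
\[
f_t(x)=\sum_{i=1}^n\frac{1+y_ta_{i,b(t)}}2\,\rho(x_i)-\frac{x_0}2.
\]
Both $f_t$ and $r-f_t$ are convex, and $\nabla f_t(0)=-e_0/2$. Since $x_0=\sum_{i\ge1}x_i$ on $\X$, every decision has expected cost at least $-n\epsilon/2=-1/(2T)$.

On the other hand, $f_t(e_0+e_i)\le y_ta_{i,b(t)}/2$. So the best vertex has total cost at most $-\frac12\sum_b|Y_b|$, where $Y_b$ is the sum of the signs in block $b$. H\"older's inequality gives
\[
\E|Y_b|\ge(\E Y_b^2)^{3/2}(\E Y_b^4)^{-1/2}\ge\sqrt{T/(3k)}.
\]
The expected regret is thus at least $\sqrt{kT/12}-1/2$, and some realization of the signs attains this bound. \hfill$\square$

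\subsection{Proof of Theorem~\ref{thm:cone}}\label{app:cone}

For $z\in\Z$, the matrix $\nabla h(z)=I-\delta z^{-1}+\log(z+\delta I)$ has its spectrum in $[\log(2\delta),1]$. Hence Lemma~\ref{lem:ahead} applies with $B=\beta$, $\phi(z)=\psi_\infty(z+\delta I)$, $v_t=\tilde u_t$, and $\gamma=\log(e/(2\delta))$. By Lemma~\ref{lem:ray},
\begin{align*}
f_t(x_t)&\le f_t(z_{t+1})+\alpha^{-1}D_\phi(z_{t+1},z_t),\\
f_t(v_t)&\le f_t(u_t)-\nu\log(1-2d\delta)\le f_t(u_t)+3\nu d\delta.
\end{align*}
By \eqref{eq:lip}, $D_h(v_1,z_1)\le\gamma\|u_1-u_0\|$. This proves \eqref{eq:cone1}.

Consider the values $\delta=2^{-j}/d$ for $2\le j\le\lceil\log_2T\rceil+1$. Each has $\gamma\le L$. Put
\[
a=\nu dT\delta,\qquad S^2=\beta\nu dTL\big(\|u_1-u_0\|+C_T\big).
\]
Then \eqref{eq:cone1} is at most $S^2/a+3a$, and $a$ decreases by halving from $\nu T/4$ to at most $\nu/2$. We claim that some value gives regret at most $5S+2\nu$.

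If $S$ lies between the extreme values of $a$, then some $a\in(S/2,S]$ gives at most $4S$. If $S$ is smaller, the least $a$ gives at most $S+2\nu$. If $S$ is larger, take $a=\nu T/4$ and apply \eqref{eq:cone1} to the comparators $(1-\theta)u_0+\theta u_t$, with $\theta=a/S$. By Lemma~\ref{lem:ray}(a), the regret against $u_t$ is at most $S+3a+4a\log(S/a)\le5S$. This proves the claim.

Run one copy for each $\delta$ and each $u_0$ in a $(1/T)$-net of $\X$. By volume comparison, the net can have at most $(3T)^p$ points. Average the decisions with weights proportional to $\exp(-\text{past cost}/\nu)$. By concavity of $e^{-f_t/\nu}$, the total cost exceeds that of any copy by at most $\nu$ times the logarithm of the number of copies \cite{cbl}. This excess is at most $\nu(p+1)L$.

For the net point nearest to $u_1$, we have $S\le\sqrt{\beta\nu dTC_TL}+\nu\sqrt{dL}$, since $\beta\le\nu$. Finally, $p\ge d\ge2$ and $pL>6$ imply $(p+1)L+5\sqrt{dL}+2\le4pL$. This proves \eqref{eq:cone2}. \hfill$\square$

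\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{The path term.} We use rarely drawn coordinates, as \cite{udp} does for $m=1$. Let $K=\lfloor\frac14\min\{mT,\sqrt{mdTC}\}\rfloor$. We may assume $K\ge1$. Put $\epsilon=K/(mT)\le1/4$ and $n=\lfloor d/m\rfloor-1\ge d/(3m)$.

Form $m$ disjoint groups of coordinates, each with one common and $n$ rare members. In every round, each group independently draws its common member with probability $1-\epsilon$, and otherwise a uniform rare member. The cost is $-\sum_{i\in S_t}\log x_{ii}$, where $S_t$ is the drawn set. This is the D-optimal cost whose matrix $H_t$ selects $S_t$. If $\pi_i=\Pr(i\in S_t)$, its expectation is minimized at $\diag(\pi)/m$.

The comparator equals $\diag(\pi)/m$, except as follows. At each of the first $K$ rare draws, and for that round only, it moves mass $\epsilon/(nm)$ from the group's common member to the drawn member. Each move saves $\log2$. The path length is at most
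\[
\frac{4K\epsilon}{nm}=\frac{4K^2}{nm^2T}\le\frac{dC}{4nm}\le C.
\]
The number of rare draws is binomial with integer mean $K$, so it is at least $K$ with probability at least $1/2$ \cite{kaas}. The expected regret is at least $\frac K2\log2\ge K/3$, which gives \eqref{eq:low1}.

For MIMO, use the channels $H_t/\sqrt\xi$. Up to a constant, the cost is $-\log\det(\xi I+H_txH_t^*)$. The comparator pays no more than before. By Hadamard's inequality, the algorithm pays at least $-\sum_{i\in S_t}\log(x_{ii}+\xi)$. The regret decreases by at most $mT\log(1+d\xi)$, and we let $\xi\to0$.

\emph{The logarithmic term.} Consider finitely many costs $F_k(x)=-\log\det(N+H_kxH_k^*)$ with positive probabilities $\pi_k$. Put $\hat H_k=(N+H_kH_k^*)^{-1/2}H_k$. Their derivatives at $I$ in a direction $v\in\V$ are
\[
\ip{g_k}{v}=-\tr(\hat H_kv\hat H_k^*),\quad\ip v{Q_kv}=\|\hat H_kv\hat H_k^*\|_F^2.
\]
Suppose that $Q=\sum_k\pi_kQ_k$ is positive definite on $\V$. Then $W=-\sum_k\pi_kg_k\in\V$ is positive definite. Indeed, $v\succeq0$ and $\tr(Wv)=0$ force every $\hat H_kv\hat H_k^*$ to vanish.

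The map $x\mapsto W^{1/2}xW^{1/2}/\tr W$ takes
\[
\mathcal Y=\{x\in\V:x\succeq0,\ \tr(Wx)=\tr W\}
\]
onto $\X$ and preserves the class of costs. Lemma~\ref{lem:urn} applies to $\mathcal Y$ at $I$. Its constant $\kappa$ is the sum of $\sum_k\pi_k\ip{g_k}v^2$ over a $Q$-orthonormal basis of the hyperplane $W^\perp$. Completing this basis to one of $\V$ adds at most $m$, because $\ip{g_k}v^2\le m\ip v{Q_kv}$. By the Cauchy--Schwarz inequality, any nonzero $v_k\in\V$ therefore satisfy
\begin{equation}\label{eq:kappa}
\kappa\ge\sum_k\frac{\pi_k\ip{g_k}{v_k}^2}{\ip{v_k}{Qv_k}}-m.
\end{equation}
We also need two elementary bounds:
\begin{equation}\label{eq:s}
s(n)\ge m(n-m+1),\qquad s(n)\ge\tfrac n4\min\{m,n\}.
\end{equation}
The first holds because the terms of $s(n)$ fall short of $m$ by at most $m(m-1)$ in total. The second holds because the $k$th term is at least $(k/n)\min\{m,n/2\}$.

For MIMO, take the Hermitian family of Lemma~\ref{lem:sep}, uniform $\pi$, and $\hat H_k=a\Phi_k$ with $a>0$ small. This is realized by $H_k=(I-\hat H_k\hat H_k^*)^{-1/2}\hat H_k$. For small $\epsilon$ in \eqref{eq:sep}, the $p\times p$ matrix with entries $\tr(\Phi_kv_j\Phi_k^*)$ is invertible, so $Q\succ0$. The $k$th summand in \eqref{eq:kappa} equals
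\[
\frac{(\tr\Phi_kv_k\Phi_k^*)^2}{\sum_j\|\Phi_jv_k\Phi_j^*\|_F^2},
\]
which tends to $m_k$ as $\epsilon\to0$. By \eqref{eq:s} and the Cauchy--Schwarz inequality,
\[
\sum_km_k=\sum_bs(n_b)\ge\frac m{4d}\sum_bn_b^2\ge\frac{md^2}{16}.
\]
Also $\sum_km_k\ge d^2\ge2m$. Hence $\sum_km_k-m\ge md^2/32$, which proves \eqref{eq:low2} for MIMO.

For D-optimal design, take the diagonal family of size $n=d-m$, indexed by $1,\ldots,n$, and extend each $v_k$ by $m$ zeros. With $a>0$ small, let
\[
H_k=\big[\,a\Phi_k,\ (I-a^2\Phi_k\Phi_k^*)^{1/2}\,\big],\qquad\pi_k=\epsilon/n.
\]
Add $H_0=[\,0,\ I\,]$, with $\pi_0=1-\epsilon$ and $v_0=I$. Here $\hat H_k=H_k$ for all $k$. A null vector of $Q$ vanishes on the last $m$ coordinates because of $H_0$, and then on the others by the invertibility argument above. So $Q\succ0$.

In \eqref{eq:kappa}, summand $0$ equals $(1-\epsilon)m$, and the others again tend to $m_k$. Therefore
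\[
\liminf_{T\to\infty}\mathcal R_T(0)/\log T\ge s(d-m)/2.
\]
By \eqref{eq:s}, this is at least $md/16$ and at least $m(d-2m+1)/2$.

\emph{The upper limit.} On the simplex, write the tangent plane of $e^{-f_t/\nu}$ at $x_t$ as $u\mapsto\ip{a_t}u$. It dominates a nonnegative function, so $a_t\ge0$ and
\[
f_t(x_t)-f_t(u)\le\nu\log\big(\ip{a_t}u/\ip{a_t}{x_t}\big).
\]
Choose $x_t$ by the Dirichlet$(1/2)$ universal portfolio with returns $a_t$. Its logarithmic regret is at most $\frac{d-1}2\log(T+1)+\log2$ on every sequence of nonnegative returns \cite{cover}. Multiplying by $\nu=m$ completes the proof. \hfill$\square$

\end{document}
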